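\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Narrowing the Bounds on Tur\'an Densities of Small 3-Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lidick\'y and Volec recently used large flag algebra computations to bound the Tur\'an densities and the codegree squared densities of fourteen small 3-graphs. The widest gaps in their table belong to the three 3-graphs obtained from $K_5$ by deleting one or two triples.

We narrow six intervals of that table by explicit constructions. For $K_5$ without one triple, the lower bound on the Tur\'an density rises from $0.602673$ to $0.618923$. For $K_5$ without two triples sharing one vertex, it rises from $0.58656$ to $0.599860$, which is within $0.003$ of the upper bound. For the codegree squared densities of these two 3-graphs, we close $86\%$ and $94\%$ of the tabulated gaps. For $K_5$ without two triples sharing two vertices, we show that the Tur\'an density is greater than $5/9$, so Tur\'an's construction is not extremal. We also improve the construction of Lidick\'y and Volec for $F_{4,2}$. All proofs can be checked by hand.
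\end{abstract}

\section{Introduction}

For most small 3-graphs, the Tur\'an density is only known to lie in an interval. The upper end usually comes from the flag algebra method of Razborov~\cite{Raz}, and the lower end from a construction. Balogh, Clemen and Lidick\'y~\cite{BCL} collected such intervals, both for the Tur\'an density and for its $\ell_2$ variant. Lidick\'y and Volec~\cite{LV} shortened many of them by approximately solving flag algebra programs on seven or eight vertices, and they added three constructions.

In most rows of the resulting table~\cite[Table~2]{LV}, the two ends are a few thousandths apart or closer. The main exceptions are the 3-graphs $K_5^-$, $K_5^=$ and $K_5^\prec$, where the gaps reach $0.049$. A large gap may be caused by a weak relaxation or by a weak construction. We show that for $K_5^-$ and $K_5^=$ it was mostly the construction. Our improvements are all at the lower ends; we do not improve any upper bound of~\cite{LV}.

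The study of $K_5^-$ goes back to a question of Erd\H{o}s. Markstr\"om~\cite{Mar} answered it by proving $\pi(K_5^-)\ge 46/81$. He blew up a 3-graph on five vertices and used an orientation to add triples with two vertices in one part. The bound was raised to $0.58656$ in~\cite{BCL}, and to $0.602673$ by Liu, Sch\"ulke, Wang, Yang and Zhang~\cite{LSWYZ}. The latter construction has six parts, each containing the $K_4^-$-free 3-graph of Frankl and F\"uredi~\cite{FF}. For $K_5^=$ and $K_5^\prec$, the best lower bounds we are aware of are those in~\cite{BCL}.

We use both Markstr\"om's orientations and the Frankl--F\"uredi 3-graph. The further gains come from different base 3-graphs, and from letting different pairs in one part have different neighborhoods, which makes room for more triples inside the part. Redirecting pairs is an old idea. It is present in the $K_4$-free 3-graphs of Brown~\cite{Bro} and Kostochka~\cite{Kos}. Ma and Zhao~\cite{MZ} recently redirected pairs according to a coloring in the case $K_6$ of their disproof of Tur\'an's conjecture for $K_k$ with $k\ge5$.

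The new bounds are stated in Section~\ref{sec:results}. Section~\ref{sec:parts} sets up the common language of the constructions, and Section~\ref{sec:constructions} contains the constructions and the proofs.

\section{Results on 3-graphs}\label{sec:results}

We follow the notation of~\cite{LV} and work with these 3-graphs.
\begin{align*}
K_4&=\binom{[4]}{3} & K_4^-&=\{123,124,134\}\\
K_5^-&=\binom{[5]}{3}\setminus\{345\} & K_5^=&=\binom{[5]}{3}\setminus\{123,345\}\\
K_5^\prec&=\binom{[5]}{3}\setminus\{234,345\} & F_{4,2}&=\binom{[4]}{3}\cup\{156,256,356,456\}
\end{align*}
In a 3-graph $G$ on $n$ vertices, the \emph{neighborhood} of a pair is the set of vertices that extend it to an edge. The size of the neighborhood of $X$ is the \emph{codegree} $d_G(X)$. The \emph{Tur\'an density} and the \emph{codegree squared density} of $F$ are
\[
\pi(F)=\lim_{n\to\infty}\max_G\frac{|E(G)|}{\binom n3}
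\qquad\text{and}\qquad
\pi_{\ell_2}(F)=\lim_{n\to\infty}\max_G\frac{\sum_X d_G(X)^2}{\binom n2(n-2)^2},
\]
where $G$ ranges over the $F$-free 3-graphs on $n$ vertices. Both limits exist; see~\cite{BCL}.

\begin{theorem}\label{thm:main}
The following bounds hold.
\begin{align*}
\pi(K_5^-)&\ge\frac{41609}{67228}, & \pi_{\ell_2}(K_5^-)&\ge\frac{41308}{103243},\\
\pi(K_5^=)&\ge\frac{3439}{5733}, & \pi_{\ell_2}(K_5^=)&>0.380625,\\
\pi(K_5^\prec)&>0.555979>\frac59, &
\pi(F_{4,2})&\ge\frac12+\frac{2\sqrt{14}}{63}+\frac89\left(\frac{2\sqrt{14}-7}{21}\right)^3.
\end{align*}
\end{theorem}

Table~\ref{tab:results} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & prior lower bound & our lower bound & upper bound~\cite{LV} & prior gap & new gap\\
\hline\hline
$\pi(K_5^-)$ & $0.602673$~\cite{LSWYZ} & $0.618923$ & $0.632498$ & $0.02983$ & $0.01358$\\
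$\pi_{\ell_2}(K_5^-)$ & $0.35794$~\cite{BCL} & $0.400104$ & $0.406864$ & $0.04892$ & $0.00676$\\
$\pi(K_5^=)$ & $0.58656$~\cite{BCL} & $0.599860$ & $0.602768$ & $0.01621$ & $0.00291$\\
$\pi_{\ell_2}(K_5^=)$ & $0.35794$~\cite{BCL} & $0.380625$ & $0.382048$ & $0.02411$ & $0.00142$\\
$\pi(K_5^\prec)$ & $5/9$~\cite{BCL} & $0.555979$ & $0.571371$ & $0.01582$ & $0.01539$\\
$\pi(F_{4,2})$ & $0.618782$~\cite{LV} & $0.618793$ & $0.619154$ & $0.00037$ & $0.00036$\\
\hline
\end{tabular}
\caption{Prior lower bounds are those listed in~\cite[Table~2]{LV}. In the second row, the value $0.3632$ was implicit in~\cite{LSWYZ}, because $\pi_{\ell_2}(F)\ge\pi(F)^2$. For the last row, \cite{LV} mentions an improvement without giving its value; see Section~\ref{sec:F42}.}\label{tab:results}
\end{table}

The new intervals for $K_5^=$ and $K_5^-$ are disjoint in both norms. Hence Theorem~\ref{thm:main} and the computer-assisted bounds $\pi(K_5^=)\le0.602768$ and $\pi_{\ell_2}(K_5^=)\le0.382048$ of~\cite{LV} give the following.

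\begin{corollary}
We have $\pi(K_5^=)<\pi(K_5^-)$ and $\pi_{\ell_2}(K_5^=)<\pi_{\ell_2}(K_5^-)$.
\end{corollary}

\section{Parts and targets}\label{sec:parts}

Each of our 3-graphs has its $n$ vertices divided into a bounded number of \emph{parts}. Sizes of vertex sets are given as fractions of $n$, rounding is ignored, and densities are limits as $n\to\infty$. A triple is \emph{transversal} if it meets three parts, and a pair is \emph{internal} if it lies in one part. A vertex set has \emph{shape} $2+1+1$ if it meets three parts in two, one and one vertices, and similarly for other shapes.

Every internal pair $P$ is given a set of vertices called its \emph{target}. We say that $P$ \emph{points to} each vertex of its target, and that it \emph{points into} a set if it points to some vertex of that set. For a vertex $w$ outside the part of $P$, the triple $P\cup\{w\}$ is an edge exactly when $P$ points to $w$. It then remains to specify the transversal edges and the edges inside the parts.

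The edge density is the limiting probability that three independent uniformly random vertices form an edge. It is therefore a sum of three kinds of terms.
\begin{itemize}
\item All transversal triples on parts of sizes $x,y,z$ contribute $6xyz$.
\item Suppose that two random vertices form a pair from some family with probability $p$, and that the pairs of this family have targets of size $t$. These pairs contribute $3pt$.
\item A 3-graph of density $\rho$ inside a part of size $x$ contributes $\rho x^3$.
\end{itemize}
Similarly, the normalized sum of squared codegrees is the mean of $(d_G(uv)/n)^2$ over two random vertices $u,v$.

Let $S$ denote the iterated balanced blow-up of the $(6,3,2)$-design, on as many vertices as needed. Frankl and F\"uredi~\cite{FF} showed that $S$ is $K_4^-$-free and has density $2/7$. In particular, any four vertices of $S$ contain two non-edges, and these share two vertices. The normalized sum of squared codegrees of $S$ is $4/43$; see~\cite[Section~3.9]{BCL}. So if a part of size $x$ induces $S$, and all its pairs have targets of size $t$ outside the part, then these pairs contribute
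\begin{equation}\label{eq:internal}
x^2\left(t^2+\frac47\,tx+\frac4{43}\,x^2\right)
\end{equation}
to the normalized sum of squared codegrees.

We use four criteria, all immediate from the definitions.

\begin{observation}\label{obs}
Let $G$ be a 3-graph.
\begin{enumerate}
\item[(a)] If every five vertices contain two non-edges, then $G$ is $K_5^-$-free.
\item[(b)] If every five vertices contain two non-edges sharing two vertices, then $G$ is $K_5^=$-free.
\item[(c)] A copy of $K_5^\prec$ consists of two copies of $K_4$, on sets $R\cup\{u\}$ and $R\cup\{u'\}$, and an edge $uu'x$ with $x\in R$.
\item[(d)] If no neighborhood of a pair contains a copy of $K_4$, then $G$ is $F_{4,2}$-free.
\end{enumerate}
\end{observation}

\section{Constructions}\label{sec:constructions}

The six subsections below prove the six bounds of Theorem~\ref{thm:main}. Each describes a 3-graph, computes its density, and shows that it avoids the forbidden 3-graph.

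\subsection{A construction for $\pi_{\ell_2}(K_5^-)\ge\frac{41308}{103243}$}\label{sec:fano}

Consider the Fano plane on $\mathbb Z_7$ with lines $L_i=\{i,i+1,i+3\}$. Take seven parts $V_i$, $i\in\mathbb Z_7$, of equal size. A transversal triple is an edge if the indices of its parts do not form a line. This is the blow-up used by Bollob\'as, Leader and Malvenuto~\cite{BLM} for a different problem. To obtain $G_n$, place a copy of $S$ in every part, and give every pair in $V_i$ the target $V_{i+1}\cup V_{i+3}$.

The Fano plane has $7\cdot6\cdot4=168$ ordered non-collinear triples, so the edge density of $G_n$ is
\begin{equation}\label{eq:212}
\frac1{7^3}\left(168+7\cdot3\cdot2+7\cdot\frac27\right)=\frac{212}{343}>0.618.
\end{equation}
A pair between $V_i$ and $V_j$ has a neighborhood of size $5/7$ if $j-i\in\{\pm1,\pm3\}$, and of size $4/7$ if $j-i=\pm2$. With~\eqref{eq:internal}, the normalized sum of squared codegrees is
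\[
\frac1{7^4}\left(28\cdot25+14\cdot16+7\left(4+\frac87+\frac4{43}\right)\right)=\frac{41308}{103243}.
\]

We state the main step of the proof of $K_5^-$-freeness in a form that also serves the next subsection.

\begin{lemma}\label{lem:fano}
Let the transversal edges on the parts $V_i$ be as above. Suppose that for every $i$ and every pair $P\subseteq V_i$, the target of $P$ is contained in $V_j\cup V_k$ for some line $\{i,j,k\}$, which may depend on $P$. Then any five vertices meeting at least three parts contain two non-edges.
\end{lemma}

\begin{proof}
Suppose that the vertices meet five parts. Exactly five lines meet the two remaining points of the plane. The other two lines give two non-edges.

Suppose that they meet four parts, and call them $u,u',x,y,z$ with $uu'$ internal. If $uu'$ points to at most one of $x,y,z$, then it lies in two non-edges. If it points to two of them, say $x$ and $y$, then the parts of $u,x,y$ form a line. So $uxy$ and $u'xy$ are non-edges.

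Finally, suppose that they meet three parts. If these form a line, then there are at least three transversal triples, and all are non-edges. Otherwise, every internal pair points into at most one of the other two parts, and so it lies in a non-edge of shape $2+1$. The five vertices contain at least two internal pairs, and these give different non-edges.
\end{proof}

Now take five vertices of $G_n$ that meet at most two parts. If four of them are in one part, then $S$ provides two non-edges. Otherwise their shape is $3+2$, in parts $V_i$ and $V_j$. At most one of $j-i$ and $i-j$ belongs to $\{1,3\}$, so the pairs of one of the two parts do not point into the other. This gives at least three non-edges. Hence $G_n$ is $K_5^-$-free.

\subsection{A construction for $\pi(K_5^-)\ge\frac{41609}{67228}$}

In $G_n$, all pairs of a part point along the same line, and this forces the part to be $K_4^-$-free. We now use all three lines through a point. This lets us replace $S$ by most of a copy of $G_{n/7}$.

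Keep the parts and the transversal edges. Split every part into $14$ equal \emph{cells} indexed by $\mathbb Z_{14}$. A pair inside a cell is \emph{short}. Every other internal pair gets a color $s\in\{0,1,3\}$, namely the one for which the difference of its cell indices lies in $D_s$, where
\[
D_0=\{\pm2,\pm3\},\qquad D_1=\{\pm1,\pm4\},\qquad D_3=\{\pm5,\pm6,7\}.
\]
This is Schur's classical partition~\cite{Sch}. Modulo $14$, the sums of two elements of these sets lie in $\pm\{0,1,4,5,6\}$, $\pm\{0,2,3,5,6\}$ and $\pm\{0,1,2,3,4\}$, respectively. So each $D_s$ is sum-free, and there is no monochromatic triangle. Put
\[
I_1=\{0,2,5,8,11\},\qquad I_3=\{0,1,2,3,4\}.
\]
For $r\in\{1,3\}$, no two elements of $I_r$ differ by an element of $D_r$.

The targets are as follows.
\begin{itemize}
\item The target of a pair of color $s$ in $V_i$ is the union of the two other parts on the line $L_{i-s}$.
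\item The target of a short pair in $V_i$ is the union of the cells of $V_{i+1}$ indexed by $I_1$ and the cells of $V_{i+3}$ indexed by $I_3$.
\end{itemize}
Inside each $V_i$, place a copy of $G_{n/7}$ whose $j$-th part is the union of the two cells with indices congruent to $j$ modulo $7$. For every $c\in\mathbb Z_{14}$, delete from this copy the edges with two vertices in cell $c$ and one in cell $c+3$. Call the resulting 3-graph $G'_n$.

The deletions lower the density inside a part from $212/343$ by $14\cdot3/14^3=3/196$. Hence the edge density of $G'_n$ is
\[
\frac1{7^3}\left(168+7\left(3\cdot\frac{13}{14}\cdot2+3\cdot\frac1{14}\cdot\frac{10}{14}+\frac{212}{343}-\frac3{196}\right)\right)=\frac{41609}{67228}.
\]

We turn to $K_5^-$-freeness. Every part induces a $K_5^-$-free 3-graph by Section~\ref{sec:fano}, and every cell induces a $K_4^-$-free 3-graph. Moreover,
\begin{equation}\label{eq:star}
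\text{a triple inside a part that contains a short pair and a pair of color $0$ is a non-edge.}
\end{equation}
Indeed, such a triple has two vertices in a cell $c$ and one in a cell $c'$, with $c'-c\in\{2,3,11,12\}$. Modulo $7$ these differences are $2,3,4,5$. So the triple is an edge of $G_{n/7}$ only if $c'=c+3$, and then it was deleted.

By Lemma~\ref{lem:fano}, it remains to consider five vertices that meet exactly two parts $V_i$ and $V_j$, with at least three vertices in $V_i$. Let $L_{i-s}$, with $s\in\{0,1,3\}$, be the line through $i$ and $j$. A pair of $V_i$ that points into $V_j$ has color $s$ or is short, and the latter is possible only if $s=0$.

Call a triple in $V_i$ \emph{full} if each of its three pairs points into $V_j$. As there is no monochromatic triangle, a full triple contains a short pair, and so it exists only if $s=0$. By~\eqref{eq:star}, a full triple either lies in one cell or is a non-edge.

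\medskip\noindent\emph{Shape $4+1$.}
Let the vertices be $Q\cup\{w\}$ with $Q\subseteq V_i$. If two pairs of $Q$ do not point to $w$, then we have two non-edges. Otherwise at least five pairs point to $w$, so $Q$ contains two full triples and $s=0$. If neither of these triples lies in a cell, then both are non-edges.

So assume that a triple $R\subseteq Q$ lies in a cell, and let $v$ be the fourth vertex of $Q$. If $v$ is in the same cell, then $Q$ contains two non-edges, since cells are $K_4^-$-free. If not, then some pair between $v$ and $R$ points to $w$, and so it has color $0$. All three pairs between $v$ and $R$ then have color $0$, and~\eqref{eq:star} gives three non-edges.

\medskip\noindent\emph{Shape $3+2$.}
Let the vertices be $R\cup\{w,w'\}$ with $R\subseteq V_i$. If some pair of $R$ does not point into $V_j$, or if $ww'$ does not point into $V_i$, then we have two non-edges. So assume that $R$ is full and that $ww'$ points into $V_i$.

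Then $s=0$, so $j=i+r$ with $r\in\{1,3\}$. The line through $i$ and $j$ is $L_{j-r}$, and hence $ww'$ has color $r$. By the choice of $I_r$, one of its vertices, say $w$, lies in a cell whose index is not in $I_r$. No short pair of $R$ points to $w$. If $R$ lies in one cell, this gives three non-edges. Otherwise the short pair of $R$ forms a non-edge with $w$, and $R$ itself is a second non-edge.

\medskip
Thus $G'_n$ is $K_5^-$-free by Observation~\ref{obs}(a).

\subsection{A construction for $\pi_{\ell_2}(K_5^=)>0.380625$}\label{sec:four}

Both constructions for $K_5^=$ have four parts $V_0,V_1,V_2,V_3$. The indices $1,2,3$ are read cyclically, so $V_{3+1}=V_1$. We call a 3-graph on these parts \emph{admissible} if
\begin{itemize}
\item all transversal triples are edges,
\item for $i\in\{1,2,3\}$, the part $V_i$ induces $S$ and its pairs have the target $V_{i+1}$, and
\item every pair in $V_0$ has one of $V_1,V_2,V_3$ as its target.
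\end{itemize}
For $V_0=\emptyset$ and equal parts, this is Tur\'an's 3-graph~\cite{Tur} with $S$ in every part. It has edge density $37/63$, and its normalized sum of squared codegrees is the value $0.35794\ldots$ recorded in~\cite{BCL}.

Let $H_n$ be the admissible 3-graph in which $V_0$ induces $S$ and all pairs in $V_0$ have the target $V_1$. Choose the sizes of $V_0,V_1,V_2,V_3$ to be $\frac7{50},\frac{15}{50},\frac{14}{50},\frac{14}{50}$.

We measure sizes in units of $1/50$. The neighborhood of a pair between two parts has size $36$ for $V_1V_2$ and $V_2V_3$, size $35$ for $V_3V_1$ and $V_0V_1$, and size $29$ for $V_0V_2$ and $V_0V_3$. These pairs contribute
\[
2\left((210+196)\cdot36^2+(210+105)\cdot35^2+(98+98)\cdot29^2\right)=2153774.
\]
For the internal pairs, we sum~\eqref{eq:internal} over $(x,t)=(7,15),(15,14),(14,14),(14,15)$ and get
\[
137641+\frac47\cdot131971+\frac4{43}\cdot129858>225132.
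\]
So the normalized sum of squared codegrees exceeds $2378906/50^4$.  The exact value is $(2366827+519432/43)/50^4=0.38062509\ldots$

\begin{lemma}\label{lem:four}
In an admissible 3-graph, any five vertices with at most three in $V_0$ contain two non-edges sharing two vertices.
\end{lemma}

\begin{proof}
If four of the vertices are in one part, then this part induces $S$, and we are done.

Suppose that two parts contain at least two of the vertices each. In one of these two parts, no pair points into the other. A pair from this part and two vertices from the other give the required non-edges.

In shape $2+1+1+1$, the internal pair points to at most one of the other three vertices, so it lies in two non-edges.

In shape $3+1+1$, each of the three internal pairs fails to point to one of the two single vertices. So two of these pairs fail at the same vertex $w$. The two resulting non-edges share $w$ and the common vertex of the two pairs.
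\end{proof}

In $H_n$, four vertices of $V_0$ also contain two non-edges sharing two vertices. Hence $H_n$ is $K_5^=$-free by Observation~\ref{obs}(b).

\subsection{A construction for $\pi(K_5^=)\ge\frac{3439}{5733}$}

For the edge density, it pays to spread the pairs of $V_0$ over all three targets and to iterate inside $V_0$. We define 3-graphs $Y^k_n$, together with colorings of all their pairs by $1,2,3$.

The 3-graph $Y^0_n$ has no edges, and all its pairs have color $1$. The 3-graph $Y^{k+1}_n$ is admissible, with $V_0$ of size $1/9$ and the other parts of size $8/27$. The part $V_0$ induces $Y^k_{n/9}$ and keeps its coloring. A pair of color $j$ in $V_0$ has the target $V_j$. The other pairs are colored as follows, for $i\in\{1,2,3\}$.
\begin{center}
\begin{tabular}{l|c|c|c}
pair & inside $V_i$ & between $V_i$ and $V_{i+1}$ & between $V_0$ and $V_i$\\
\hline
color & $i+1$ & $i$ & $i+1$
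\end{tabular}
\end{center}

Let $\rho_k$ be the edge density of $Y^k_n$. With $x=8/27$ and $t=1/9$,
\[
\rho_{k+1}=\left(6+9+\frac67\right)x^3+18x^2t+3xt^2+\rho_kt^3=\frac1{729}\left(\frac{27512}{63}+\rho_k\right).
\]
Therefore $\rho_k\to27512/(63\cdot728)=3439/5733$ as $k\to\infty$.

To show that every $Y^k_n$ is $K_5^=$-free, we first record a property of the coloring.

\begin{lemma}\label{lem:color}
Let $Q$ be a set of four vertices of $Y^k_n$ spanning at least three edges, and let $s$ be a color. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] Two intersecting pairs of $Q$ have colors other than $s$.
\item[(ii)] Some non-edge inside $Q$ contains a pair of color other than $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. There is no such $Q$ for $k=0$. For $k\ge1$, the definitions give the following rule.
\begin{quote}
If an internal pair $P$ points to $x\in V_j$, then $P$ has color $j$, while the pairs between $x$ and the part of $P$ do not have color $j$.
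\end{quote}
If $Q$ lies in one part, then this part is $V_0$, because $S$ is $K_4^-$-free. The induction hypothesis applies. The shape of $Q$ is not $2+2$, since such a set spans at most two edges.

In shape $1+1+1+1$, every color class is a perfect matching of $Q$, so (i) holds.

In shape $2+1+1$, write $Q=\{u,u',x,y\}$ with $uu'$ internal. This pair points to exactly one of $x,y$, say to $x\in V_j$. If $s\ne j$, then $uu'$ and the non-edge $uu'y$ give (ii). If $s=j$, then $ux$ and $u'x$ give (i).

In shape $3+1$, let $x\in V_j$ be the single vertex. At least two internal pairs of $Q$ point to $x$. If $s\ne j$, then these two pairs give (i). If $s=j$, then any two pairs of $Q$ containing $x$ give (i).
\end{proof}

We now show by induction on $k$ that any five vertices of $Y^k_n$ contain two non-edges sharing two vertices. This is clear for $k=0$. For $k\ge1$, Lemma~\ref{lem:four} and the induction hypothesis leave only sets $Q\cup\{w\}$ with $Q\subseteq V_0$ and $w\in V_s$, $s\neq0$.

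If $Q$ contains two non-edges, then we are done. Otherwise apply Lemma~\ref{lem:color} to $Q$ inside $V_0$. A pair of $Q$ of color other than $s$ forms a non-edge with $w$. In case (i), we get two non-edges that share $w$ and the common vertex of the two pairs. In case (ii), we get two non-edges that share the given pair. So $Y^k_n$ is $K_5^=$-free by Observation~\ref{obs}(b).

\subsection{A construction for $\pi(K_5^\prec)>0.555979$}

Tur\'an's 3-graph has three parts $A,B,C$ and all transversal triples. Its internal pairs point to the \emph{next} part in the cyclic order $A\to B\to C\to A$. We redirect some of the internal pairs. This creates copies of $K_4$, but no copy of $K_5^\prec$.

Let the parts have sizes $a,b,c$. Split $A$ into twelve equal cells $P_1,Q_1,\ldots,P_6,Q_6$. Write $B=B_0\cup B_1$ and $C=C_0\cup C_1\cup C_2$ as disjoint unions, where $B_1$ has size $y$ and each of $C_1,C_2$ has size $z$. The \emph{red} pairs and their targets are as follows.
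\begin{center}
\begin{tabular}{l|l}
red pair & target\\
\hline
between $P_i$ and $Q_i$ & $\bigl(A\setminus(P_i\cup Q_i)\bigr)\cup C_1\cup C_2$\\
inside $B_1$ & $B_0$\\
inside $C_1$, or inside $C_2$ & $C_0\cup B_1$
\end{tabular}
\end{center}
Every other internal pair is \emph{blue}, and its target is the next part. The edges of $Z_n$ are all transversal triples, and all triples formed by an internal pair and a vertex of its target.

An edge inside a part contains exactly one red pair, so no edge arises from two internal pairs. The edge density of $Z_n$ is therefore
\[
6abc+3(a^2b+b^2c+c^2a)+\frac{a^2}4\left(\frac{5a}6+2z-b\right)+3y^2(b-y-c)+6z^2(c-2z+y-a).
\]
Take $(a,b,c,y,z)=(0.344,\,0.319,\,0.337,\,0.031,\,0.044)$. The density is then at least
\[
0.555217323+0.001646842-0.000141267-0.000743424>0.555979,
\]
where the first number is the value of $6abc+3(a^2b+b^2c+c^2a)$.

Call $\{P_1,Q_1\},\ldots,\{P_6,Q_6\}$ and $\{C_1,C_2\}$ the seven \emph{couples}.

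\begin{lemma}\label{lem:couples}
Every copy of $K_4$ in $Z_n$ has one vertex in each of the four sets of two different couples.
\end{lemma}

\begin{proof}
Red pairs never point into the next part, and blue pairs never point into the previous part. This excludes shape $2+1+1$. It also excludes shape $3+1$, since an edge inside a part contains both a red and a blue pair.

In shape $2+2$, a blue pair $P$ and a red pair $P'$ in the next part point to each other's vertices. We cannot have $P'\subseteq B$, since pairs of $B$ do not point into $A$. We cannot have $P'\subseteq C$, since then $P\subseteq B_1$ would be red. So $P'$ lies between $P_i$ and $Q_i$ for some $i$. Then $P$ is a blue pair in $C_1\cup C_2$, and so it meets both $C_1$ and $C_2$.

If the copy lies in one part, then each of its triples contains exactly one red pair. So its red pairs form a perfect matching, and each of them points to the vertices of the other. This is impossible in $B$ and in $C$, since $B_0$ and $C_0$ contain no red pair. In $A$, the two red pairs belong to two different couples.
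\end{proof}

Suppose that $R\cup\{u\}$ and $R\cup\{u'\}$ span two copies of $K_4$, and let $x\in R$. By Lemma~\ref{lem:couples}, the triple $R$ determines the two couples, so $u$ and $u'$ lie in the same set of a couple. There are two cases.

If $u,u'\in A$, then $uu'$ is blue. When $x\in C$, the pair $uu'$ does not point to $x$. When $x\in A$, the triple $uu'x$ contains either no red pair or two red pairs.

If $u,u'\in C_j$, then $uu'$ is red and $x\in A\cup C_{3-j}$. So $uu'$ is the only red pair of $uu'x$, and it does not point to $x$.

In both cases $uu'x$ is a non-edge. By Observation~\ref{obs}(c), the 3-graph $Z_n$ is $K_5^\prec$-free.

\subsection{A construction for $\pi(F_{4,2})>0.618793$}\label{sec:F42}

The 3-graph $X_n$ of Lidick\'y and Volec~\cite{LV} has parts $A,B,C$ of sizes
\[
a=2b,\qquad b=\frac16+\frac{\sqrt{14}}{42},\qquad c=\frac12-\frac{\sqrt{14}}{14}.
\]
All transversal triples are edges. Pairs in $A$ have the target $B\cup C$, pairs in $B$ have the target $C$, and pairs in $C$ point to no vertex outside $C$. The part $C$ induces a $K_4$-free 3-graph of density $5/9$, and $A$ and $B$ contain no edges. The edge density is $\frac12+\frac{2\sqrt{14}}{63}$.

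The authors of~\cite{LV} report a claim, made by the AI model Claude, that subdividing $A$ improves this bound. They give neither the construction nor its density. We give an explicit subdivision of $A$, and double its gain by also subdividing $B$.

Put $\Delta=b-c=a-b-c=(2\sqrt{14}-7)/21$. Choose $A_1\subseteq A$ and $B_1\subseteq B$ of size $\varepsilon=2\Delta/3$, and let $A_0=A\setminus A_1$ and $B_0=B\setminus B_1$. Call the pairs inside $A_1$ and inside $B_1$ \emph{red}. Remove all edges containing a red pair. Then add all triples with two vertices in $A_1$ and one in $A_0$, and all triples with two vertices in $B_1$ and one in $B_0$. The density changes by
\[
3\varepsilon^2(a-\varepsilon-b-c)+3\varepsilon^2(b-\varepsilon-c)=\frac89\Delta^3>0.0000108,
\]
which gives the value in Theorem~\ref{thm:main}.

We claim that every copy of $K_4$ in the new 3-graph meets all of $A_0$, $B$ and $C$. A copy with two vertices in $C$ would lie inside $C$, which is impossible. A copy inside $A$ would have exactly two vertices of $A_1$ in each of its triples, which is also impossible, and the same holds for $B$.

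Every remaining copy meets two parts. It contains no red pair, since red pairs lie in no edge that leaves their part. So it has no three vertices in $A$ and no three in $B$. No triple with two vertices in $B$ and one in $A$ is an edge. Hence the copy has one vertex in $C$, one in $B$, and two in $A$ that are not both in $A_1$. This proves the claim.

Finally, every neighborhood misses one of $A_0$, $B$ and $C$. The neighborhood of a pair in $A_1$ misses $C$, and that of any other internal pair misses $A_0$. The neighborhood of a pair between $A$ and $B$ misses $B$. The neighborhood of a pair with exactly one vertex in $C$ misses $C$. By Observation~\ref{obs}(d), the 3-graph is $F_{4,2}$-free. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The upper bounds of~\cite{LV} for $K_5^=$ turn out to be within $0.003$ of the truth in both norms, and the one for $\pi_{\ell_2}(K_5^-)$ is within $0.007$. We do not claim that any of our constructions is optimal. In particular, the cells of $G'_n$ and the parts $V_1,V_2,V_3$ of $Y^k_n$ were given equal sizes only to keep the calculations short.

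The widest remaining gap among the six is the one for $\pi(K_5^\prec)$. If Tur\'an's conjecture $\pi(K_4)=5/9$ is true, then Theorem~\ref{thm:main} gives $\pi(K_4)<\pi(K_5^\prec)$. It would be interesting to prove this inequality unconditionally. We also leave open whether $\pi_{\ell_2}(K_5^\prec)=1/3$; the upper bound in~\cite{LV} is $0.333719$.

\section{Use of AI}

The constructions, the proofs and the text were produced by an AI model. The proof of Theorem~\ref{thm:main} uses no computer search or computer verification.

\end{document}
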